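# A SHORT PROOF OF THE OPTIMALITY OF MINIMUM-WEIGHT ROUTING IN NETWORKS WITH NODAL DELAYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A traveler crosses a network whose delays are driven by independent, stationary, finite Markov chains, one per node. He sees only the state of his current node, and he may wait there. Orda, Rom and Sidi proved that if all links leaving a node share the same random delay component, then the expected delay is minimized by following a minimum-weight path and leaving each node according to an optimal stopping rule.

We prove this theorem by charging each node for its first visit only. The argument needs no induction over the network and no preliminary proof that optimal policies avoid cycles; that fact follows as a corollary. We also give a short proof that the problem is NP-hard without the nodal assumption.

## I. INTRODUCTION

When link delays change at random, a message can profit from what it observes on its way. It may wait for a delay to drop, change its route, or go back to a node it has already left. The best rule may then depend on the whole history of the journey, so it is useful to know when an ordinary shortest path computation suffices.

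Several models of this kind have been studied. In [2] the link costs are random and are learned during the journey. In [3] each node carries an independent Markov chain and waiting is allowed; the network is acyclic, so returns cannot occur, and the problem is solved by dynamic programming. Orda, Rom and Sidi [1] consider independent chains on an arbitrary directed graph. They show that the problem is hard in general, and their main positive result ([1], Theorem 3) solves it for *nodal delays*, where the delay of a link is a constant plus a random term that belongs to its initial node. With the chains in steady state, it is then optimal, among all history-dependent policies, to follow a shortest path for suitable weights and to choose departure times by a local rule.

The proof in [1], which is the only one we know of, has two phases. The first ([1], Lemma 1) shows that an optimal policy never returns to a node. It groups the nodes among which the policy may circulate into clusters, and derives a contradiction from the cheapest way of escaping a cluster. The second is an induction over the nodes in order of their distance from the destination. Both phases come on top of the classical solution of the stopping problem at a single node [4].

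Here we keep only the single-node problem, whose solution we also prove. Under any policy, the first visit to a node costs on average at least the value of that node's stopping problem. Every route to the destination contains a simple path, so the first visits and the constant link components already account for the weight of such a path. Later visits need no analysis.

The ingredients are familiar. Whether a node is reached does not depend on its own chain, and this is the observation behind the usual proof of Wald's identity. Bounding an adaptive policy one independent component at a time, and then optimizing over the feasible sets of components, is the method used for probing problems in [5,6]. Our contribution is to apply these ideas to first visits, which replaces both phases of the proof in [1].

Section II describes the model. Section III states the problem and its hardness in general networks; the proof of hardness, which is not used elsewhere, is in the Appendix. Section IV contains the whole proof of the main theorem, and Section V concludes.

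## II. THE MODEL

We use the model of [1]. Let $G(V,B)$ be a finite directed graph without self-loops, with a source $s$ and a destination $z\ne s$ that is reachable from $s$. Time is measured in slots $t=0,1,2,\dots$.

Each node $i$ carries a Markov chain $X^i=(X^i_t)_{t\ge0}$ on $M=\{1,\dots,m\}$, with transition matrix $P^i=(p^i_{jl})$. The chains are independent, and $X^i$ starts in a stationary distribution $\pi^i$. This is the steady-state assumption of [1]. Neither irreducibility nor aperiodicity is required.

The traveler is at $s$ at time $0$. When he is at a node $i\neq z$ at time $t$, he observes $j=X^i_t$, and no other chain, and takes one *step*. Either he waits for one slot, or he traverses a link $(i,k)\in B$, which takes a positive integer number $d_{ik}(j)$ of slots. His *route* is the sequence of links he traverses. The journey ends at the time $T$ at which he reaches $z$, with $T=\infty$ if he never does.

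## III. PROBLEM FORMULATION AND TRACTABILITY

A *policy* selects each step as a function of all the node-state pairs observed so far. Its *delay* is $E[T]$, and it is *optimal* if no policy has a smaller delay. A randomized policy is a mixture of such policies, so randomization cannot lower the optimum.

Two restrictions are also considered in [1]. A *$q$-stage* policy must arrive within $q$ steps. A *memoryless* policy uses only the current node and state, together with the step count in the $q$-stage case. This gives four problems, none of which is easy in general.

**Theorem 1:** In general networks, computing the optimal delay, or the decisions of an optimal policy, is NP-hard. This holds with or without memory, and with or without a stage bound $q$ given in the input.

**Proof:** Deferred to the Appendix. □

The two cases with a stage bound are Theorems 1 and 2 of [1]. From now on policies are unrestricted.

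## IV. NETWORKS WITH NODAL DELAYS

A network has *nodal delays* if
$$d_{ik}(j)=d_i(j)+c_{ik}\qquad\text{for all }(i,k)\in B,\ j\in M,$$
with a nodal component $d_i(j)\ge0$ and a constant component $c_{ik}\ge0$. Either component may vanish, provided that their sum is positive.

We begin with a single node. A traveler who waits $\tau$ slots at $i$ and then leaves in state $j$ pays $\tau+d_i(j)$, apart from the constant component. The optimality equation for this cost is
$$\hat d_i(j)=\min\Big[\,d_i(j),\ 1+\sum_{l\in M}p^i_{jl}\,\hat d_i(l)\Big],\qquad j\in M. \tag{1}$$
The *departure rule* is to leave as soon as the observed state $j$ satisfies $\hat d_i(j)=d_i(j)$. The following lemma is classical [4], and we include the standard argument.

**Lemma 1:** Equation (1) has a unique solution. If $X$ is a chain with transition matrix $P^i$ and any initial distribution, then every stopping time $\tau$ of $X$ satisfies
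$$E[\tau+d_i(X_\tau)]\ \ge\ E[\hat d_i(X_0)],$$
where never stopping has infinite cost. Equality holds for the departure rule.

**Proof:** Iterating the right side of (1) from the zero function gives a nondecreasing sequence bounded by $d_i$, whose limit is a solution. Let $h$ be any solution, and put $g=1+P^ih-h$. Then $h\le d_i$ and $g\ge0$.

The inequality is trivial if $E[\tau]=\infty$. Otherwise,
$$E[\tau+h(X_\tau)]-E[h(X_0)]=E\sum_{t<\tau}\big(1+h(X_{t+1})-h(X_t)\big)=E\sum_{t<\tau}g(X_t). \tag{2}$$
The second equality follows from the Markov property, since the summands are bounded and the event $\{t<\tau\}$ is determined by $X_0,\dots,X_t$. As $g\ge0$ and $h\le d_i$, the inequality follows.

Let $\tau^*$ be the first time at which $h(X_t)=d_i(X_t)$. Then $g(X_t)=0$ for $t<\tau^*$. Applying (2) to $\min(\tau^*,n)$ bounds its mean by $2\max|h|$ for every $n$, so $E[\tau^*]<\infty$. Applying (2) to $\tau^*$ now gives equality. In particular $h(j)$ is the least expected cost from state $j$, which proves uniqueness. □

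Define the node values and link weights
$$\hat d_i=\sum_{j\in M}\pi^i(j)\,\hat d_i(j),\qquad w_{ik}=\hat d_i+c_{ik},$$
and let $W$ be the minimum weight of a path from $s$ to $z$. By Lemma 1, $\hat d_i\ge\min_j d_i(j)\ge 0$, and so $w_{ik}\ge\min_j d_{ik}(j)>0$.

A *minimum-weight policy* leaves each node $i$ according to the departure rule, along the first link of a minimum-weight path from $i$ to $z$. Ties may be broken in any way.

One cannot simply charge $w_{ik}$ for every traversal. Suppose that the state of $i$ never changes and that $d_i$ is $1$ or $9$ with equal probability, so that $\hat d_i=5$. A traveler who returns to $i$ only after seeing the cheap state pays $1$ on his second visit. We therefore charge $\hat d_i$ just once.

**Theorem 2** ([1], Theorem 3)**:** In a network with nodal delays and independent stationary chains, every policy has delay at least $W$, and every minimum-weight policy has delay exactly $W$. Hence every minimum-weight policy is optimal.

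**Proof:** Fix a policy. Let $S$ be the set of nodes other than $z$ that the traveler visits, and let $L$ be the sum of the constant components of all his traversals. For $i\in S$, let $C_i$ be the time he waits during his first visit to $i$, plus the nodal component of the traversal that ends this visit. Put $C_i=\infty$ if the visit never ends, and $C_i=0$ for $i\notin S$. These quantities are disjoint portions of the travel time, so
$$T\ \ge\ L+\sum_i C_i. \tag{3}$$

Fix $i\ne z$, and condition on the entire trajectories of all the chains other than $X^i$. Until the traveler reaches $i$, his observations and delays come from these chains alone. The conditioning therefore fixes whether he reaches $i$ and, if so, the time $t$ of his first arrival and his history before it. By independence and stationarity, $X^i_t,X^i_{t+1},\dots$ is then a chain with matrix $P^i$ and initial distribution $\pi^i$. He observes only this chain until he leaves, so his waiting time is a stopping time for it. By Lemma 1, the conditional mean of $C_i$ is at least $\hat d_i$ whenever $i$ is reached. Averaging gives
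$$E[C_i]\ \ge\ \hat d_i\,\Pr\{i\in S\}, \tag{4}$$
with equality if he uses the departure rule.

For the lower bound we may assume $E[T]<\infty$. Then the route almost surely reaches $z$, and so it contains the links of a simple path from $s$ to $z$. The constant components of these links are counted in $L$, and their initial nodes are distinct members of $S$. All other terms are nonnegative, so
$$L+\sum_{i\in S}\hat d_i\ \ge\ W\qquad\text{almost surely.} \tag{5}$$
Together, (3), (4) and (5) give
$$E[T]\ \ge\ E\Big[L+\sum_{i\in S}\hat d_i\Big]\ \ge\ W. \tag{6}$$

Under a minimum-weight policy, (4) is an equality; in particular, every first visit ends almost surely. Each traversal lowers the weighted distance to $z$ by exactly its own positive weight, so the route is a simple path of weight $W$. Thus (3) and (5) are equalities too, and $E[T]=W$. □

The fact with which the proof in [1] begins now follows from the case of equality.

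**Corollary** (cf. [1], Lemma 1)**:** Under the assumptions of Theorem 2, the route of any optimal policy is almost surely a simple path of weight $W$. In particular, the traveler almost surely never returns to a node that he has left.

**Proof:** For each $i$, subtract $a_i=\min_j d_i(j)$ from the nodal component and add it to every $c_{ik}$. The link delays are unchanged, and both components remain nonnegative. The solution of (1) drops by $a_i$, so the weights are unchanged as well. We may therefore assume that every $c_{ik}$ is positive.

For an optimal policy, (6) forces equality in (5) almost surely. Any traversal beyond those of the simple path would add a positive amount to $L$ and make (5) strict. Hence the route is that path, and its weight is $W$. □

We add two remarks. First, the same policies remain optimal when the initial state $j$ of the source is given. The source is first visited at time $0$, so Lemma 1 gives (4) for $i=s$ with $\hat d_s(j)$ in place of $\hat d_s$. The rest of the proof is unchanged, and the optimal delay is $W-\hat d_s+\hat d_s(j)$.

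Second, an optimal policy can be computed in polynomial time from rational data. The lower bound in Lemma 1 used only the linear inequalities $h\le d_i$ and $h\le1+P^ih$. Thus $\hat d_i(\cdot)$ is their pointwise largest solution, and it is found by the linear program that maximizes $\sum_j h(j)$ subject to them. Specialized procedures appear in [1,3]. One shortest path computation then yields an optimal policy, which is memoryless if ties are broken in a fixed way.

## V. CONCLUSION

For nodal delays and independent stationary chains, the optimality of minimum-weight routing rests on two facts. A first visit to a node is a fresh instance of its stopping problem, and every route to the destination contains a simple path.

The Markov property enters only through Lemma 1. For arbitrary independent stationary processes on $M$, define $\hat d_i$ as the infimum of $E[\tau+d_i(X^i_\tau)]$ over the stopping times of $X^i$. The proof of (6) applies as written. Following a minimum-weight path, with a stopping time within $\varepsilon$ of the infimum at each node, gives delay at most $W+|V|\varepsilon$. So $W$ is still the infimum of the delays of all policies.

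## APPENDIX

### Proof of Theorem 1

The construction is that of [1], with the large delay $2n$ replaced by $4$. We evaluate it by a geometric sum, as is done for a related search problem in [7].

**Proof:** Deciding whether a directed graph $H$ on $n$ nodes has a Hamiltonian path starting at a given node $s$ is NP-complete [8]. Give every link of $H$ delay $1$, and add a destination $z$ with a link from every node of $H$. Each node of $H$ is *good* or *bad*, independently and with equal probability, and its state never changes. Its link to $z$ has delay $1$ if it is good and $4$ if it is bad. Where a stage bound is required, take $q=n$.

Consider a policy of finite delay, and its run when all nodes are bad. This event has positive probability, so the run reaches $z$. Let $v_1,\dots,v_k$ be the distinct nodes of $H$ that it visits, in order of first visit. Let $k+r$ be its number of steps, waiting included. Then $r\ge0$, and the run takes $k+r+3$ slots.

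Whenever $v_1,\dots,v_{l-1}$ are bad, the traveler reaches $v_l$ and spends at least one slot on his first step from it. Whenever $v_1,\dots,v_k$ are all bad, he repeats the whole run and spends $r+3$ further slots. Hence
$$E[T]\ \ge\ \sum_{l=1}^{k}2^{-(l-1)}+(r+3)2^{-k}\ =\ 2+(r+1)2^{-k}\ \ge\ 2+2^{-n}.$$
Equality requires $k=n$ and $r=0$, which means that the all-bad run follows a Hamiltonian path of $H$.

Conversely, given a Hamiltonian path from $s$, follow it and exit to $z$ at the first good node, or at the last node if none is good. This policy is memoryless, uses at most $n$ steps, and attains equality throughout.

In each of the four problems, then, $H$ has the required path if and only if the optimal delay is $2+2^{-n}$. The question is also decided by running an optimal policy for $n$ steps with all nodes bad, and checking whether it traces such a path. □

## REFERENCES

1. A. Orda, R. Rom, and M. Sidi, "Minimum Delay Routing in Multisatellite Networks," Technion, Haifa. Statement numbers refer to this text. See also "Minimum Delay Routing in Stochastic Networks," *IEEE/ACM Trans. on Networking* **1**(2) (1993).
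2. G.H. Polychronopoulos and J.N. Tsitsiklis, "Stochastic Shortest Path Problems with Recourse," *Networks* **27** pp. 133-143 (1996).
3. H.N. Psaraftis and J.N. Tsitsiklis, "Dynamic Shortest Paths in Acyclic Networks with Markovian Arc Costs," *Operations Research* **41**(1) pp. 91-101 (1993).
4. H. Kushner, *Introduction to Stochastic Control*, Holt, Rinehart and Winston (1971).
5. S. Singla, "The Price of Information in Combinatorial Optimization," in *Proceedings of SODA* (2018).
6. A. Gupta, H. Jiang, Z. Scully, and S. Singla, "The Markovian Price of Information," in *Proceedings of IPCO* (2019); arXiv:1902.07856.
7. A. Muralidharan and Y. Mostofi, "Path Planning for Minimizing the Expected Cost until Success," arXiv:1802.00898 (2018).
8. M.R. Garey and D.S. Johnson, *Computers and Intractability*, W.H. Freeman (1979).
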